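# A short proof of the feasibility certificate for multi-agent scenario programs with private data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimization programs in which each agent imposes constraints built from its own set of independent scenarios. Falsone, Margellos, Prandini and Garatti (2020) bounded a priori the probability that the solution violates some agent's constraint at a new scenario. Their proof applies a wait-and-judge theorem conditionally, one agent at a time. We give a short, self-contained proof with the same constants. Its only probabilistic steps are one expectation bound and one use of Markov's inequality. We assume that the solution exists, that ties are broken by a fixed order, and that at most $d$ constraints determine the solution, where $d$ is less than the size $M$ of the smallest dataset. Under these assumptions, and for $d\ge1$, a change of weights in the proof gives the bound $(\sqrt d+\sqrt{\ln(1/\beta)})^2/(M-d)$ with confidence $1-\beta$, for any number of agents.

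## 1. INTRODUCTION

Agents that cooperate on a decision often face the same uncertainty but have observed different samples of it. Suppose that $m$ agents would like to solve

$$
\mathcal P_\delta:\quad \min_{x\in X} f(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^m X_i(\delta)\ \text{ for all }\delta\in\Delta .
$$

Here $X\subseteq\mathbb R^n$, the set $X_i(\delta)$ is the constraint of agent $i$, and $\delta$ has an unknown distribution $\mathbb P$.

The available information consists of $N$ independent draws $\delta_j$ from $\mathbb P$, called scenarios. Their labels form a set $J$, partitioned into $J_1,\dots,J_m$. Agent $i$ holds the $N_i$ scenarios with labels in $J_i$. The agents compute the solution $x^*$ of

$$
\mathcal P_N:\quad \min_{x\in X} f(x)\quad\text{subject to}\quad x\in X_i(\delta_j)\ \text{ for all } j\in J_i,\ i=1,\dots,m .
$$

Define the local and global violation probabilities

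$$
V_i(x)=\mathbb P\{\delta: x\notin X_i(\delta)\},\qquad
V(x)=\mathbb P\Big\{\delta: x\notin\bigcap_{i=1}^m X_i(\delta)\Big\},
$$

so that $V\le\sum_i V_i$. The task is to bound $V(x^*)$ with high confidence, although each scenario has been tested against only one agent's constraint.

The main result of Falsone et al. (2020), their Theorem 2, is such a bound. It extends the analysis of cost-coupled programs in Margellos et al. (2018). Its proof, the simplest that we know in the literature, has five steps:

1. Freeze the data of all agents but one.
2. Apply Theorem 1 of Campi et al. (2018). The proof of that theorem partitions the sample space according to the selected support set and conditions a second time.
3. Integrate over the frozen data.
4. Intersect the resulting $m$ confidence events.
5. Add the local bounds and maximize over the ways the support set can be shared.

This paper replaces steps 1–4, including the external theorem, by one elementary inequality about deleting constraints from $\mathcal P_N$. The inequality does not mention support sets, and it holds for any fixed weights on the possible deletions. One choice of weights gives the theorem. Another gives a closed-form bound with no counting of subsets, no division of the confidence among agents and no integer program.

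Several ideas used here are due to others. Treating the scenarios outside a support set as a validation sample goes back to Littlestone and Warmuth (1986) and Calafiore and Campi (2006). That principle and the associated count of subsets also underlie Campi et al. (2018). Our proof of the main theorem keeps both, and what it removes is the layered argument around them. Averaging nonnegative variables of mean at most one is standard for e-values (Vovk and Wang, 2021). Our second choice of weights follows the random sampling method of Clarkson and Shor (1989), and the observation of Bousquet et al. (2020) that deleting only part of the sample saves a logarithm; see also Hanneke and Kontorovich (2021).

Among recent works, Garatti et al. (2026) already obtain certificates that are uniform in the number of agents, using duality and a non-degeneracy assumption. For a single dataset, Paccagnan and Tirlea (2026) replace duality by elementary counting. Calafiore (2026) gives sharp single-dataset bounds for ordered decision rules, and records a one-scenario deletion identity related to our expectation bound.

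Section 2.1 proves the inequality, and Section 2.2 derives the certificates. Section 3 explains their use in distributed optimization, and Section 4 concludes.

## 2. MULTI-AGENT SCENARIO CERTIFICATES

Fix a total order $\prec$ on $X$, independent of the data, such that $f(x)<f(y)$ implies $x\prec y$. The *solution* of a program is its first feasible point in this order, if there is one.

For $H\subseteq J$, let $x^{-H}$ be the solution of $\mathcal P_N$ after the constraints with labels in $H$ are deleted. Call $H$ *removable* if $x^{-H}$ exists and equals $x^*$. As is customary, the solution maps and the events $\{x\in X_i(\delta)\}$ are taken to be measurable. Put $M=\min_i N_i$.

**Assumption 1** (well-posedness and bounded support). There is an integer $d$ with $0\le d<M$ such that, for every sample:

1. the solution $x^*$ exists;
2. $J\setminus B$ is removable for some $B\subseteq J$ with $|B|\le d$.

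We call such a set $B$ a support set.

This covers the setting of Falsone et al. (2020). Their convexity, compactness and feasibility assumptions provide a minimizer, a convex tie-break rule makes it unique, and $d$ is any upper bound on the size of their support set. A rule that successively minimizes convex functions $g_1,\dots,g_s$ is represented by comparing the vectors

$$
\big(f(x),g_1(x),\dots,g_s(x),x\big) \tag{1}
$$

lexicographically. The condition $d<M$ is needed for their formula, reproduced in (3) below, to be defined.

### 2.1 Deleting scenarios

*Every subset of a removable set is removable.* Indeed, restoring some deleted constraints shrinks the feasible set without excluding $x^*$, so $x^*$ is still its first point.

A fixed point $x$ satisfies all the constraints with labels in $H$ with probability

$$
\pi_H(x)=\prod_{i=1}^m\big(1-V_i(x)\big)^{|H\cap J_i|}.
$$

We use the conventions $0^0=1$ and $1/0=\infty$, and we omit terms of weight zero from sums.

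**Proposition 1.** Suppose that $x^*$ exists for every sample. Let $w_H\ge0$, $H\subseteq J$, be constants with sum $\beta\in(0,1)$. With probability at least $1-\beta$,

$$
\sum_{H\text{ removable}}\frac{w_H}{\pi_H(x^*)}<1. \tag{2}
$$

**Proof.** Let $Z_H=1/\pi_H(x^{-H})$ if $H$ is removable, and $Z_H=0$ otherwise. The scenarios outside $H$ determine $x^{-H}$. For $H$ to be removable, $x^{-H}$ must satisfy the deleted constraints, and by independence this has conditional probability $\pi_H(x^{-H})$. Hence $\mathbb E Z_H\le1$. (Where $x^{-H}$ does not exist or $\pi_H(x^{-H})=0$, we have $Z_H=0$ almost surely.)

The left side of (2) is $\sum_H w_HZ_H$, whose mean is at most $\beta$. Markov's inequality gives the claim. ∎

### 2.2 Private scenarios

*The a priori certificate.* The following is Theorem 2 of Falsone et al. (2020).

**Theorem 1.** Let Assumption 1 hold, and let $\beta_1,\dots,\beta_m>0$ have sum $\beta<1$. Define

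$$
\varepsilon_i(k)=1-\left(\frac{\beta_i}{(d+1)\binom{N_i}{k}}\right)^{1/(N_i-k)},\qquad k=0,\dots,d, \tag{3}
$$

$$
\varepsilon=\max\Big\{\sum_{i=1}^m\varepsilon_i(d_i):\ d_i\in\{0,\dots,d\},\ \sum_{i=1}^m d_i\le d\Big\}. \tag{4}
$$

Then $\mathbb P^N\{V(x^*)\le\varepsilon\}\ge1-\beta$.

**Proof.** For each $i$ and each $k\le d$, give weight $(1-\varepsilon_i(k))^{N_i-k}$ to every $H\subseteq J_i$ of size $N_i-k$. Give all other sets weight zero. By (3), the weights sum to $\sum_i\sum_{k=0}^d\beta_i/(d+1)=\beta$.

Take a sample satisfying (2) and a support set $B$, and put $d_i=|B\cap J_i|$. The set $J_i\setminus B$ is removable, since it lies in $J\setminus B$. Its term in (2) is therefore less than one:

$$
\left(\frac{1-\varepsilon_i(d_i)}{1-V_i(x^*)}\right)^{N_i-d_i}<1 .
$$

Thus $V_i(x^*)<\varepsilon_i(d_i)$ for every $i$. Since $\sum_i d_i\le d$,

$$
V(x^*)\le\sum_i V_i(x^*)\le\sum_i\varepsilon_i(d_i)\le\varepsilon. \qquad ∎
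$$

This completes the proof of the main theorem. The support set was chosen only after the sample had been fixed, so neither its uniqueness nor a rule for selecting it was needed. The rest of the section gives two further uses of Proposition 1.

*A closed-form certificate.* The weights above delete scenarios from one agent at a time. Deleting each scenario by an independent coin toss treats all agents together.

**Theorem 2.** Let Assumption 1 hold with $d\ge1$, let $\beta\in(0,1)$, and set

$$
\hat\varepsilon=\frac{\big(\sqrt d+\sqrt{\ln(1/\beta)}\big)^2}{M-d}. \tag{5}
$$

With probability at least $1-\beta$, we have $V(x^*)\le\sum_iV_i(x^*)\le\hat\varepsilon$.

**Proof.** Put $L=\ln(1/\beta)$, $t=\sqrt{L/d}$, $p=1/(1+t)$ and $q=1-p$. The weights $w_H=\beta\,p^{N-|H|}q^{|H|}$ sum to $\beta$.

Take a sample satisfying (2) and a support set $B$. Write $d_i=|B\cap J_i|$ and $v_i=V_i(x^*)$. Every subset of $J\setminus B$ is removable, and the sum of the corresponding terms of (2) factors:

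$$
1>\beta\,p^{|B|}\prod_{i=1}^m\Big(p+\frac{q}{1-v_i}\Big)^{N_i-d_i}.
$$

In particular, every $v_i$ is less than one. The weighted arithmetic–geometric mean inequality gives $p+q/(1-v_i)\ge(1-v_i)^{-q}\ge e^{qv_i}$. Taking logarithms, and using $|B|\le d$ and $N_i-d_i\ge M-d$, we obtain

$$
(M-d)\sum_i v_i\le\frac{L+d\ln(1+t)}{q}\le(L+dt)\Big(1+\frac1t\Big)=\big(\sqrt d+\sqrt L\big)^2. \qquad ∎
$$

**Remark 1** (comparison of the bounds). If $M\ge64d$ and $\beta\ge e^{-d}$, then $\hat\varepsilon<\varepsilon$ for every $m$ and every choice of the $\beta_i$.

To see this, put $r=M/d$ and $a=(\ln r)/(r-1)$, so that $\ln r>4.15$ and $a<0.07$. In (4), assign all of $d$ to an agent with $M$ scenarios. Since $\binom Md\ge r^d$ and $\ln(1/\beta)\le d$,

$$
\varepsilon\ge1-e^{-a}\ge a\Big(1-\frac a2\Big)>\frac{4}{r-1}=\frac{4d}{M-d}\ge\hat\varepsilon .
$$

In this range, Theorem 2 therefore gives a second proof of Theorem 1.

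The range includes the example in Fig. 2 of Falsone et al. (2020), where $N_i=4500$, $d=50$ and $\beta=10^{-5}$. There $\hat\varepsilon<0.025$ for all $m$. By contrast, $\varepsilon>0.049$, and $\varepsilon\ge\sum_i\varepsilon_i(0)\ge m(1-\beta^{1/4500})$ grows at least linearly in $m$.

**Remark 2** (relation to duality). Let $m=1$, and spread a weight $\lambda_h$ evenly over the deletions that retain $h$ scenarios. The deletions that avoid a support set of size $k$ contribute

$$
\sum_{h=k}^N\lambda_h\binom hk\binom Nk^{-1}\big(1-V(x^*)\big)^{h-N}
$$

to (2). Sums of this form already occur in the dual problem of Garatti and Campi (2022); see also Theorem 1 of Garatti et al. (2026). Proposition 1 controls them directly through their expectation.

*Local decision vectors.* Suppose now that $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{n_i}$, and that $X_i(\delta)=\{x:x_i\in\tilde X_i(\delta)\}$. Theorem 3 of Falsone et al. (2020) treats this case through the support rank results of Schildbach et al. (2013). We recover it from Proposition 1 and Helly's theorem. The latter states that a finite family of convex sets in $\mathbb R^\ell$ with empty intersection has a subfamily of at most $\ell+1$ sets with empty intersection.

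**Theorem 3.** In this setting, let $f$, $X$ and all $\tilde X_i(\delta)$ be convex, and let $\prec$ be given by (1) with convex $g_1,\dots,g_s$. Suppose that $x^*$ exists for every sample and that $N_i>n_i$ for all $i$. Given $\beta_1,\dots,\beta_m>0$ with sum $\beta<1$, define

$$
\tilde\varepsilon_i=1-\left(\beta_i\Big/\binom{N_i}{n_i}\right)^{1/(N_i-n_i)}.
$$

Then $\mathbb P^N\{V(x^*)\le\sum_i\tilde\varepsilon_i\}\ge1-\beta$.

**Proof.** Fix a sample and an agent $i$. Consider the points of $X$ that precede $x^*$ and satisfy the sampled constraints of the other agents. They form a convex set, because every entry of (1) is convex. Let $D$ be its projection onto the $i$th block of variables.

By optimality of $x^*$, the sets $D$ and $\tilde X_i(\delta_j)$, $j\in J_i$, have no common point. By Helly's theorem, some subfamily of at most $n_i+1$ of them has none. This subfamily includes $D$, since all the other sets contain $x_i^*$. Hence agent $i$ can keep at most $n_i$ constraints without changing the solution. It follows that some $H_i\subseteq J_i$ of size exactly $N_i-n_i$ is removable.

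For each $i$, give weight $(1-\tilde\varepsilon_i)^{N_i-n_i}$ to every subset of $J_i$ of that size, and give all other sets weight zero. The weights sum to $\beta$. When (2) holds, the term of $H_i$ gives $V_i(x^*)<\tilde\varepsilon_i$. Summing over $i$ proves the claim. ∎

## 3. APPLICATION TO DISTRIBUTED OPTIMIZATION

The certificates concern only the point $x^*$, so they apply to any distributed algorithm that returns it. If the minimizer is not unique, the algorithm must respect the fixed tie-break rule. For the two convex problem classes discussed by Falsone et al. (2020), under their assumptions, we obtain the following.

*i) Cost-coupled programs.* Here $f=\sum_i f_i$, and all agents constrain the same vector. Theorems 1 and 2 apply. By (5), a violation level $\eta\in(0,1)$ is guaranteed with confidence $1-\beta$ once every agent has

$$
N_i\ge d+\frac{\big(\sqrt d+\sqrt{\ln(1/\beta)}\big)^2}{\eta}
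$$

scenarios. An agent that knows a support bound $d\ge1$ can thus size its dataset without knowing how many others take part.

*ii) Constraint-coupled programs.* Here each agent constrains its own block $x_i$, and $X$ expresses the deterministic limits on shared resources. Theorem 3 applies, as do Theorems 1 and 2 when $d<M$. In this class $d$ typically grows with $m$, and (5) grows with it.

## 4. CONCLUDING REMARKS

We proved the a priori certificate of Falsone et al. (2020), with its original constants, by applying Markov's inequality to a weighted sum over removable sets of scenarios. The proof uses independent scenarios, a solution selected by a fixed order, and a bound on the size of the support set. It uses no earlier theorem of scenario theory.

Other weights give their certificate for convex programs with local decision vectors, and the closed-form bound (5). We showed that (5) improves on the original certificate in the range of Remark 1. We do not claim that it does so for all parameters, or that it improves on the bounds of Garatti et al. (2026) for non-degenerate problems.

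## REFERENCES

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Conference on Learning Theory*.

Calafiore, G.C. (2026). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Calafiore, G.C. and Campi, M.C. (2006). The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51(5), 742–753.

Campi, M.C., Garatti, S., and Ramponi, F.A. (2018). A general scenario theory for nonconvex optimization and decision making. *IEEE Transactions on Automatic Control*, 63(12), 4067–4078.

Clarkson, K.L. and Shor, P.W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 387–421.

Falsone, A., Margellos, K., Prandini, M., and Garatti, S. (2020). A scenario-based approach to multi-agent optimization with distributed information. *IFAC-PapersOnLine*, 53(2), 20–25.

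Garatti, S. and Campi, M.C. (2022). Risk and complexity in scenario optimization. *Mathematical Programming*, 191, 243–279.

Garatti, S., Falsone, A., Manieri, L., Carè, A., Campi, M.C., and Prandini, M. (2026). Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553.

Hanneke, S. and Kontorovich, A. (2021). Stable sample compression schemes: new applications and an optimal SVM margin bound. *Algorithmic Learning Theory*. arXiv:2011.04586.

Littlestone, N. and Warmuth, M.K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Margellos, K., Falsone, A., Garatti, S., and Prandini, M. (2018). Distributed constrained optimization and consensus in uncertain networks via proximal minimization. *IEEE Transactions on Automatic Control*, 63(5), 1372–1387.

Paccagnan, D. and Tirlea, M. (2026). Preferent compression bounds are tight. arXiv:2609.36030.

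Schildbach, G., Fagiano, L., and Morari, M. (2013). Randomized solutions to convex programs with multiple chance constraints. *SIAM Journal on Optimization*, 23(4), 2479–2501.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics*, 49(3), 1736–1754.
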